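# Estimating the Size of a Large Network from a Sample with Unknown Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Karbasi and Crawford estimate the size of a network from the subgraph induced by a uniform vertex sample and the total degrees of the sampled vertices. We ask what these data determine when the sampling probabilities are unknown and uniform only up to a constant factor.

The number of vertices $N$ cannot be estimated in general, but the number of edges $m$ can, in every graph. Let $n$ be the sample size, $\bar d$ the average degree, and $s=n\bar d/N$. A convex program estimates $m$ with relative error $O(s^{-1/2})$. The same program estimates $N$ in regular graphs, and it estimates $N$ and all community sizes in nonsingular stochastic blockmodels.

For graphs with comparable degrees, we determine the minimax error up to a factor $\log n$, and up to a constant when $s\le1/\log n$. Consistent estimation is possible exactly when $s\ge n^{-o(1)}$. In particular, estimating the size of a $d$-regular graph to a fixed small relative error $\varepsilon$ takes $(N/d)^{1-\Theta(\varepsilon)}$ samples, whereas $O(\sqrt{N/d})$ uniform samples suffice.

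## 1 Introduction

Methods for estimating the size of a network usually assume a known sampling design or a model for the graph. The networks whose size is in question are often those for which neither is available. Three lines of work illustrate this.

**Hidden populations.** Chen, Karbasi and Crawford [1] observe a uniform sample from a stochastic blockmodel (SBM), together with its induced subgraph, degrees and community labels. They compare a Bayesian algorithm, PULSE, with the network scale-up method (NSUM), whose large-sample behavior is studied further in [2]. Respondent-driven samples are treated in [3] under an Erdős–Rényi model.

**Online networks.** Collision counts [4] and induced edges [5] give size estimates for arbitrary graphs. These methods allow nonuniform sampling, provided the probabilities are known up to normalization.

**Sublinear algorithms.** Beretta, Chakrabarty and Seshadhri [6] estimate $N$ and $\bar d$ at query cost $\tilde O(\varepsilon^{-2}\sqrt{N/\bar d})$, using uniform vertices, random neighbors, degrees and induced edge counts. For sums over an unstructured set, Eden et al. [7] remove an unknown pointwise bias $\gamma$ by counting repeated draws. Their method takes about $N^{1-1/k}$ samples to reach error $\gamma^k$, and it cannot reduce the bias before collisions appear, at $n\approx\sqrt N$.

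The question of this paper comes from the likelihood in [1]. That likelihood conditions on the composition of the sample and makes no use of its uniformity. This suggests asking whether total degrees can take the place of the sampling design, even with no blockmodel.

They can, if size is measured in edges. We first show that $m$ is the only degree moment that remains estimable in general. We then estimate it in every graph from $O(\varepsilon^{-2}N/\bar d)$ biased samples. This is far below the collision threshold when $\bar d\gg\sqrt N$, and it is independent of $N$ for dense graphs. A second estimator, based on paths, works even when most sampled vertices have no sampled neighbor. Finally, we prove a lower bound that holds already for regular graphs, and therefore applies to $N$ as well as to $m$. To our knowledge, this problem has not been studied before.

Several ingredients are borrowed.

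- The convex program is a form of survey calibration [8] and of kernel mean matching [9, 10]. What is special here is that the degrees supply the population totals and the kernel is symmetric, so estimating $m$ needs no smoothness or conditioning assumption.
- The path estimator adapts the method of Kong and Valiant [11] for explained variance in regression. See also Wu and Yang [12] for the use of Chebyshev polynomials.
- The lower bound combines a new construction with the information-percolation method of Polyanskiy and Wu [13] and of Abbe and Boix-Adserà [14].

The appendix contains all proofs.

## 2 Problem Formulation

Let $G=(V,E)$ be a simple graph with $N$ vertices, $m\ge1$ edges, adjacency matrix $A$ and degrees $d(v)$. Vertices $X_1,\dots,X_n$, with $n\ge2$, are drawn independently from an unknown distribution $\nu$ on $V$. We call $\nu$ *$\Gamma$-biased* if
$$\frac1{\Gamma N}\le\nu(v)\le\frac{\Gamma}{N}\qquad\text{for all }v\in V.$$
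Subject to this condition, $\nu$ may depend on $G$ in any way.

The data $\mathbf D$ consist of the adjacencies $A_{ij}=A(X_i,X_j)$ and the total degrees $d_i=d(X_i)$. When $V$ is divided into communities of sizes $N_1,\dots,N_K$, the labels $t(X_i)$ are also observed. This is the observation scheme of [1], with independent draws from $\nu$ in place of a uniform subset. Sampling without replacement is treated after the proof of Theorem 2.

The signal in the sample is measured by $n\bar d/N=2mn/N^2$. Up to constants depending on $\Gamma$, this is the expected number of sampled neighbors of a sampled vertex.

**Problem 1.** Given $\mathbf D$, and knowing neither $\nu$ nor $N$, which of $N$, $N_j$ and $m$ can be estimated, and how accurately?

## 3 The Scale-Up Estimator under Unknown Bias

The NSUM is $\hat N_{NS}=n\sum_id_i/\sum_{i\ne j}A_{ij}$. If $G$ is $d$-regular and $\nu$ is uniform, the variables $A_{ij}$, $i<j$, are pairwise independent. The NSUM is then consistent as soon as $n\gg\sqrt{N/d}$.

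For fixed $(G,\nu)$ and $n\to\infty$, however, the NSUM converges to $\sum_v\nu(v)d(v)/\nu^{\top}A\nu$. For two disjoint cliques of equal size, sampled with probabilities $3/4$ and $1/4$, this limit is $4N/5$. On general graphs, no other estimator of $N$ removes the bias either.

**Theorem 1 (Proof in Appendix).** *For every $n$ and $\tau>0$ there are graphs $G,G'$ with $2$-biased distributions such that:*

1. *$N'=5N/4$;*
2. *all degrees in both graphs equal $D$ or $2D$, for some $D\ge N'/4$;*
3. *the two laws of $\mathbf D$ are within $\tau$ in total variation.*

*Moreover, for every real $\alpha$,*
$$\frac{\sum_{v\in V'}d(v)^\alpha}{\sum_{v\in V}d(v)^\alpha}=\frac{2^\alpha+4}{2^{\alpha+1}+2}.$$

This ratio equals $1$ only at $\alpha=1$. Thus $\sum_vd(v)=2m$ is the only degree moment that might be estimable in all graphs.

## 4 Main Results

The positive results rest on one observation. If two weightings $w,w'$ of the vertices both reproduce the degrees, so that $Aw=Aw'=d$, then by symmetry
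$$w\cdot d=w\cdot Aw'=w'\cdot d .$$
The inverse sampling probabilities reproduce the degrees approximately. We cannot recover these weights, but any weights with the same property give nearly the same edge count.

### 4.1 Arbitrary Graphs

Let $\bar A=\frac n{n-1}(A_{ij})_{i,j\le n}$ and $\mathbf d=(d_i)_{i\le n}$. For $e\in\mathbb R^n$, put $\|e\|_*^2=\sum_{i:\,d_i>0}e_i^2/d_i$.

> **Algorithm 1 (degree calibration).**
> *Input:* $\mathbf D$ and a confidence parameter $\lambda\ge1$.
> 1. Find $(w,M)\in\mathbb R^n\times\mathbb R$ minimizing $M$ subject to
> $$0\le w_i\le M/n\quad(1\le i\le n),\qquad \|\bar Aw-\mathbf d\|_*^2\le\lambda M.$$
> 2. Return $w$ and $\hat m=\frac12\sum_iw_id_i$.

The program is convex, and it uses neither $\Gamma$, $N$ nor the labels.

**Theorem 2 (Proof in Appendix).** *Let $G$ be any graph, and suppose only that $\nu(v)\ge1/(\Gamma N)$ for all $v$. Put $s=2mn/N^2$ and $\epsilon=\Gamma\sqrt{\lambda/s}$.*

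*(a) With probability at least $1-3/\lambda$,*
$$\left|\sqrt{\hat m/m}-1\right|\le2\epsilon .$$

*(b) Fix $\varphi,g:V\to\mathbb R$ and let $\zeta=\varphi-Ag$. With probability at least $1-7/\lambda$,*
$$\Big|\sum_iw_i\varphi(X_i)-\sum_{v}\varphi(v)\Big|\le6\|g\|_\infty\, m\,\epsilon(1+\epsilon)+2\lambda\Gamma N\sum_v\nu(v)|\zeta(v)|.$$

The theorem makes no assumption on the degree sequence. For a $d$-regular graph, part (a) shows that $2\hat m/d$ estimates $N$. In part (b), the function $g$ enters only the analysis.

### 4.2 Stochastic Blockmodel

Part (b) solves the estimation problem of [1] without the assumption of a uniform sample.

**Theorem 3 (Proof in Appendix).** *Let $G$ follow an SBM with edge probabilities $\rho B_{ij}$, where $B\in[0,1]^{K\times K}$ is symmetric, $0<\rho\le1$, and $N_j\ge c_0N$ for all $j$, with $c_0>0$. Let $\nu$ be $\Gamma$-biased, possibly depending on the realized graph, and let $1/\rho\le n\le N$. For each $h$ in the range of $B$, with probability at least $1-9/\lambda$,*
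$$\Big|\sum_iw_ih_{t(X_i)}-\sum_jh_jN_j\Big|\le\frac{CN}{\sqrt{n\rho}},$$
*where $C$ depends only on $B,h,c_0,\Gamma,\lambda$.*

If $B$ is nonsingular, every $N_j$ is therefore estimated by the total weight of its sampled members. If the range of $B$ merely contains the all-ones vector, $\sum_iw_i$ still estimates $N$, with no knowledge of the labels or of $K$. We do not claim that this rate is optimal for a fixed blockmodel.

### 4.3 Sparse Samples

Theorem 2 says nothing useful when $s$ is bounded. In that regime the degree of a single vertex cannot be calibrated, but path counts still carry information.

Suppose that all degrees lie in $[d_{\min},d_{\max}]$ with $d_{\min}\ge1$. For $2\le J\le n$, let $U_J$ be the average, over ordered tuples of distinct indices $i_1,\dots,i_J$, of
$$\frac{A_{i_1i_2}A_{i_2i_3}\cdots A_{i_{J-1}i_J}}{d_{i_2}d_{i_3}\cdots d_{i_{J-1}}}.$$

> **Algorithm 2 (path counting).**
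> *Input:* $\mathbf D$, an odd integer $L$ with $3\le L\le n$, and a number $b\ge\max_v\nu(v)$.
> 1. With $C_L$ the Chebyshev polynomial of the first kind, define $c_J$ by
> $$q(x):=(-1)^{(L-1)/2}\,\frac{C_L(x)}{Lx}=1-\sum_{J=2}^{L-1}c_Jx^J .$$
> 2. Return $\tilde m=\frac12\sum_Jc_Jb^{-J}U_J$.

**Theorem 4 (Proof in Appendix).** *Let $\kappa=d_{\max}/d_{\min}$ and $s_{\min}=nd_{\min}/N$. Then*
$$\Big(\mathbb E\big(\tilde m/m-1\big)^2\Big)^{1/2}\le\frac{b}{L\min_v\nu(v)}+\sqrt{\frac\kappa n}\,\Big(6+\frac{6L}{s_{\min}}\Big)^{L/2}.$$

For a $\Gamma$-biased sample, the first term is $O(\Gamma^2/L)$ whenever $b=O(\Gamma/N)$. A constant-factor guess of $N$ is thus enough to run the algorithm.

### 4.4 The Minimax Error

Let $\mathcal G(n,s)$ consist of the pairs $(G,\nu)$, of any size $N$, in which $\nu$ is $2$-biased and all degrees lie in $[sN/(2n),\,2sN/n]$. Let $R(n,s)$ be the infimum of those $\varepsilon$ for which some estimator is within $\varepsilon m$ of $m$, with probability at least $2/3$, for every pair in $\mathcal G(n,s)$.

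**Theorem 5 (Proof in Appendix).** *There are absolute constants $c,C>0$ such that, for $n\ge20$ and $1/n\le s\le n/(3\log n)$,*
$$c\,\frac{\log(2+1/s)}{\sqrt{1+s}\,\log n}\;\le\;R(n,s)\;\le\;C\min\left\{\frac1{\sqrt s},\ \frac{\log\big(2+(\log n)/s\big)}{\log n}\right\}.$$
*The same bounds hold on the subclass of regular graphs, both for estimating $m$ and for estimating $N$.*

In this range of $s$, the theorem has three consequences.

1. **The threshold for consistency is sharp.** As $n\to\infty$, $R(n,s)\to0$ if and only if $s\ge n^{-o(1)}$. This includes samples in which almost every vertex is isolated.
2. **The sparse rate is exact.** For $s\le1/\log n$, we have $R(n,s)\asymp\log(1/s)/\log n$.
3. **Unknown bias nearly squares the sample size.** Fix $\alpha\in(0,1]$ and take $s=n^{-\alpha}$, that is, $n\asymp(N/\bar d)^{1/(1+\alpha)}$. For large $n$ the minimax error is of order $\alpha$. A fixed small error $\varepsilon$ therefore takes $(N/\bar d)^{1-\Theta(\varepsilon)}$ samples.

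The two bounds do not match everywhere. They differ by a factor of at most $O(\log\log n)$ when $1/\log n\le s\le1$, and at most $O(\log n)$ when $s\ge1$.

## 5 Conclusion

An induced subgraph with total degrees allows the number of edges of any graph to be estimated without knowledge of the sampling probabilities. Estimating the number of vertices requires additional structure, such as regularity or a nonsingular blockmodel. For regular graphs, not knowing the design raises the sample size needed for consistency from about $\sqrt{N/d}$ to $(N/d)^{1-o(1)}$. The logarithmic gaps in Theorem 5 remain open, and we have not tested the algorithms numerically.

## Appendix

### Table of Notation

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $N,\ m$ | numbers of vertices and edges | $n$ | sample size |
| $\nu$ | sampling distribution | $\Gamma$ | bound on the bias |
| $A$ | adjacency matrix of $G$ | $\bar A$ | rescaled sample adjacency matrix |
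| $d(v)$ | degree in $G$ | $\mathbf d$ | total degrees of the sample |
| $s$ | $n\bar d/N$ (up to a factor 2 in Theorem 5) | $U_J$ | weighted path average |

### Proof of Theorem 1

Total degrees are observed exactly, so the lower bounds need graphs that resemble blockmodels but have prescribed degrees.

**Lemma 1.** *Let $P$ be a symmetric $K\times K$ matrix with entries in $\{0,1/Q,\dots,1\}$. Let $\mu$ be a positive rational vector, $\omega$ a probability vector, and $r\ge2$ an integer. Choose $\Lambda>0$ so that every $\Lambda\mu_j$ is a multiple of $rQ^r$. Then there is a graph with $\Lambda\mu_j$ vertices of type $j$ that has the following properties.*

1. *Every vertex of type $j$ has degree $(1-1/r)\Lambda(P\mu)_j$.*
2. *Draw $n$ vertices independently, each by choosing a type from $\omega$ and then a uniform vertex of that type. The joint law of their types and adjacencies is within $n^2/r$, in total variation, of the law in which the types are i.i.d. from $\omega$ and the edges are conditionally independent with probabilities $P$.*

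*Proof.* Give each vertex a tag $(i,x)\in[r]\times\mathbb Z_Q^r$, using every tag equally often within each type. Join a type-$j$ vertex tagged $(i,x)$ to a type-$j'$ vertex tagged $(i',x')$ when $i\ne i'$ and
$$(x_{i'}+x'_i)\bmod Q\in\{0,\dots,QP_{jj'}-1\}.$$
This rule is symmetric and creates no loops. It joins each type-$j$ vertex to exactly a fraction $(1-1/r)P_{jj'}$ of the type-$j'$ vertices, which proves (1).

The sampled tags are uniform and independent of the types. Their first coordinates are distinct except with probability at most $n^2/r$. When they are distinct, different pairs of sampled vertices use disjoint sets of independent uniform coordinates of the vectors $x$. This proves (2). ∎

Apply the lemma twice, with the same $\Lambda$ and the same $r\ge\max\{6,2n^2/\tau\}$, to
$$P=\begin{pmatrix}1&1/2\\1/2&1/4\end{pmatrix},\qquad\omega=(\tfrac13,\tfrac23),\qquad\mu=(2,2)\ \text{ and }\ \mu'=(1,4).$$
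Since $P\mu=P\mu'=(3,3/2)$, the two types have degrees $2D$ and $D$ in both graphs, where $D=\frac32(1-1/r)\Lambda$. The laws of the data, even with types included, are therefore within $2n^2/r\le\tau$.

We have $N=4\Lambda$ and $N'=5\Lambda$. The values of $N\nu$ are $2/3$ and $4/3$, and those of $N'\nu'$ are $5/3$ and $5/6$, so both distributions are $2$-biased. The degree moments are $\Lambda D^\alpha(2^{\alpha+1}+2)$ and $\Lambda D^\alpha(2^\alpha+4)$. ∎

### Proof of Theorem 2

Put $M_0=\Gamma N$ and $\Delta=M_0\sqrt{\lambda/n}=\epsilon\sqrt{2m}$. Then $1/\nu(v)\le M_0$ and $d(v)\le N\le M_0$ for all $v$.

**Two moment bounds.** Fix $g:V\to\mathbb R$ and write $\gamma=\|g\|_\infty$. Define
$$f^g_i=\frac{g(X_i)}{n\nu(X_i)},\qquad e^g_i=(\bar Af^g)_i-(Ag)(X_i).$$
Given $X_i$, the quantity $(\bar Af^g)_i$ is an average of $n-1$ independent terms $A_{ij}g(X_j)/\nu(X_j)$. Each term has mean $(Ag)(X_i)$ and second moment at most $\gamma^2M_0d_i$. Hence $\mathbb E\|e^g\|_*^2\le\frac n{n-1}\gamma^2M_0\le2\gamma^2M_0$.

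Next, $f^g\cdot\mathbf d$ has mean $\sum_vg(v)d(v)=\sum_v(Ag)(v)$. Its variance is at most
$$\frac{\gamma^2}n\sum_v\frac{d(v)^2}{\nu(v)}\le\frac{2m\gamma^2M_0^2}{n}.$$
By the inequalities of Markov and Chebyshev, with probability at least $1-3/\lambda$,
$$\|e^g\|_*^2\le\lambda\gamma^2M_0\qquad\text{and}\qquad\Big|f^g\cdot\mathbf d-\sum_v(Ag)(v)\Big|\le\gamma\Delta\sqrt{2m}.\tag{1}$$

We also use the following consequence of the Cauchy–Schwarz inequality. Suppose $|f_i|\le\gamma z_i$ with $0\le z_i\le M_0/n$, and suppose $e_i=0$ whenever $d_i=0$. Then
$$|f\cdot e|\le\gamma\sqrt{M_0\,(z\cdot\mathbf d)/n}\;\|e\|_*.\tag{2}$$
All error vectors below vanish where $d_i=0$.

**Part (a).** Assume (1) for $g\equiv1$. Write $w^\circ=f^1$ and $e^\circ=e^1=\bar Aw^\circ-\mathbf d$. The pair $(w^\circ,M_0)$ is then feasible, so the optimal $M$ is at most $M_0$. Thus $w_i\le M_0/n$, and $e=\bar Aw-\mathbf d$ satisfies $\|e\|_*^2\le\lambda M_0$.

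Let $S=w\cdot\mathbf d=2\hat m$ and $S^\circ=w^\circ\cdot\mathbf d$. Since $\bar A$ is symmetric,
$$S-S^\circ=w\cdot(\bar Aw^\circ-e^\circ)-w^\circ\cdot(\bar Aw-e)=w^\circ\cdot e-w\cdot e^\circ .$$
By (2), $|S-S^\circ|\le\Delta(\sqrt{S^\circ}+\sqrt S)$, so $|\sqrt S-\sqrt{S^\circ}|\le\Delta$. By (1), $|S^\circ-2m|\le\Delta\sqrt{2m}$, so $|\sqrt{S^\circ}-\sqrt{2m}|\le\Delta$. Adding the two bounds and dividing by $\sqrt{2m}$ proves (a).

**Part (b).** Assume in addition (1) for the given $g$. Symmetry gives
$$\sum_iw_i(Ag)(X_i)=f^g\cdot\mathbf d+f^g\cdot e-w\cdot e^g .$$
By (1) and (2), this differs from $\sum_v(Ag)(v)$ by at most
$$\gamma\Delta\big(\sqrt{2m}+\sqrt{S^\circ}+\sqrt S\big)\le3\gamma\Delta(\sqrt{2m}+\Delta)=6\gamma m\epsilon(1+\epsilon).$$

It remains to bound the contribution of $\zeta$. Put $Z=\sum_v\nu(v)|\zeta(v)|$. We have $|\sum_v\zeta(v)|\le M_0Z$. By Markov's inequality, outside a further event of probability at most $1/\lambda$,
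$$\Big|\sum_iw_i\zeta(X_i)\Big|\le\frac{M_0}n\sum_i|\zeta(X_i)|\le\lambda M_0Z.$$
The total failure probability is at most $7/\lambda$. ∎

**Sampling without replacement.** Suppose instead that each vertex $v$ is included independently with an unknown probability $\pi_v\ge\pi_0$. Let $n$ be the realized sample size and $\bar n=\sum_v\pi_v$. Run Algorithm 1 with the unscaled sample adjacency matrix, and take $w^\circ_v=1/\pi_v$ and $M_0=n/\pi_0$.

Then $\mathbb E\|e^\circ\|_*^2\le\bar n/\pi_0$ and $\mathbb ES^\circ=2m$, while $\operatorname{Var}S^\circ\le2mN/\pi_0\le2m\bar n/\pi_0^2$. Also $\Pr[n<\bar n/2]\le4/\bar n$. The argument for (a) gives
$$|\sqrt{2\hat m}-\sqrt{2m}|\le2\sqrt{\lambda n}/\pi_0$$
with probability at least $1-4/\lambda-4/\bar n$.

### Proof of Theorem 3

Write $h=Bz$. Apply Theorem 2(b), conditionally on $G$, to
$$\varphi(v)=h_{t(v)},\qquad g(v)=\frac{z_{t(v)}}{\rho N_{t(v)}} .$$
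Here $\|g\|_\infty=O(1/(\rho N))$. Over the randomness of $G$, the variable $(Ag)(v)$ has mean $h_{t(v)}+O(1/N)$ and variance at most $N\rho\|g\|_\infty^2=O(1/(\rho N))$. Therefore $\mathbb E\sum_v|\zeta(v)|=O(N/\sqrt{N\rho})$. Also $\mathbb Em\le\rho N^2/2$.

With probability at least $1-2/\lambda$, neither $\sum_v|\zeta(v)|$ nor $m$ exceeds $\lambda$ times its bound. The error bound from the proof of Theorem 2(b), which is also valid when $m=0$, is then at most
$$3\|g\|_\infty\Delta(\sqrt{2m}+\Delta)+2\lambda\Gamma^2\sum_v|\zeta(v)|=O\Big(\frac N{\sqrt{n\rho}}+\frac N{n\rho}+\frac N{\sqrt{N\rho}}\Big).$$
Since $1/\rho\le n\le N$, the first term dominates. ∎

### Proof of Theorem 4

Let $T(u,v)=A(u,v)/d(u)$ and $\Pi=\operatorname{diag}(\nu)$. Use the inner product $\langle f,g\rangle=\sum_vd(v)f(v)g(v)$. The operator $T$ is self-adjoint, has norm $1$, and satisfies $T\mathbf 1=\mathbf 1$. The kernel of $U_J$ is
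$$H(x_1,\dots,x_J)=d(x_1)\prod_{i<J}T(x_i,x_{i+1}),$$
so $\mathbb EU_J=\langle\mathbf 1,(\Pi T)^J\mathbf 1\rangle\le2mb^J$.

**Bias.** Put $F=\Pi^{1/2}T\Pi^{1/2}/b$ and $y=\Pi^{-1/2}\mathbf 1$. The operator $F$ is self-adjoint with norm at most $1$. For every $J\ge0$,
$$b\langle y,F^{J+1}y\rangle=b^{-J}\langle\mathbf 1,T(\Pi T)^J\mathbf 1\rangle=b^{-J}\langle\mathbf 1,(\Pi T)^J\mathbf 1\rangle .$$
At $J=0$ this equals $2m$. It follows that $2m-2\mathbb E\tilde m=b\langle y,Fq(F)y\rangle$. On $[-1,1]$ we have $|xq(x)|\le1/L$, and $\langle y,y\rangle\le2m/\min\nu$. Hence
$$|\mathbb E\tilde m/m-1|\le\frac b{L\min\nu}.$$

**Variance.** Two disjoint index tuples contribute no covariance. Consider two tuples that share exactly $j\ge1$ indices, and condition on the draws in the first.

By reversibility, the kernel of the second tuple equals the degree of one shared vertex times the product of the transitions leading outward from that vertex along the path. Bound each transition into another shared vertex by $1/d_{\min}$. Then integrate out the $J-j$ free vertices, from the ends inward. Each contributes at most $\max_u\sum_vT(u,v)\nu(v)\le b$. The product of the two kernels therefore has expectation at most
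$$2mb^J\cdot d_{\max}\,d_{\min}^{1-j}\,b^{J-j}.$$

The fraction of pairs of tuples sharing exactly $j$ indices is at most $\binom Jj(J/n)^j$. Since $b\ge1/N$, we have $J/(nbd_{\min})\le J/s_{\min}$. Using $(1+x)^J-1\le Jx(1+x)^J$ and $Nd_{\min}\le2m$, we obtain
$$\operatorname{Var}(b^{-J}U_J)\le2m\,d_{\max}d_{\min}\sum_{j\ge1}\binom Jj\Big(\frac J{s_{\min}}\Big)^j\le(2m)^2\,\frac{\kappa J^2}n\Big(1+\frac J{s_{\min}}\Big)^J .$$

The absolute values of the coefficients of $C_L$ sum to $|C_L(\mathrm i)|\le(1+\sqrt2)^L\le6^{L/2}$, so $\sum_J|c_J|\le6^{L/2}/L$. By the triangle inequality in $L^2$, the standard deviation of $\tilde m/m$ is at most $\sqrt{\kappa/n}\,(6+6L/s_{\min})^{L/2}$. Adding the bias proves the theorem. ∎

### Proof of Theorem 5

**Upper bound.** The zero estimator shows that $R\le1$. On $\mathcal G(n,s)$ we have $2mn/N^2\ge s/2$, so Theorem 2(a) with $\lambda=9$ gives $R\le C/\sqrt s$.

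For the second bound, use the last draw to set $b=4s/(nd_n)$, which lies in $[2/N,8/N]$. Run Algorithm 2 on the other $n-1$ draws. Then $b/\min\nu\le16$, $\kappa\le4$ and $s_{\min}\ge s/4$. Let
$$x=\frac{\log n}{2\log(6+24(\log n)/s)} .$$
If $x<3$, then $R\le1\le3/x$. Otherwise, let $L$ be the largest odd integer not exceeding $x$, so that $x/3\le L\le\log n$. Theorem 4 bounds the relative root mean squared error by
$$48/x+3n^{-1/4}=O(1/x).$$
Markov's inequality gives $R=O(1/x)$, as required. On regular graphs, the same bounds hold for $N=2m/d_1$.

**A percolation lemma.** The lower bound uses the following special case of the method of [13, 14], for which we include a proof.

**Lemma 2.** *Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, let $S\subseteq[n]$, and let $\mathcal F$ be a set of pairs. Given $\sigma$, let the variables $Y_e$, for $e=\{u,v\}\in\mathcal F$, be independent Bernoulli variables with means $p(1+a_e\sigma_u\sigma_v)$. Assume $|a_e|\le a\le1/4$ and $0<p\le1/3$. Declare each $e\in\mathcal F$ open independently with probability $\eta=4pa^2$. Then for $x\ne y$,*
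$$\mathbb E\big[\mathbb E[\sigma_x\sigma_y\mid\sigma_S,Y]^2\big]\le\Pr[\text{an open path joins }x\text{ to }S\cup\{y\}].$$

*Proof.* Write $U=\sigma_x\sigma_y$ and $\mathcal Q(Z)=\mathbb E[\mathbb E[U\mid Z]^2]$. Replace the $Y_e$, one at a time, by variables $\tilde Y_e$ that reveal $\chi=\sigma_u\sigma_v$ if $e$ is open and are blank otherwise. We show that no replacement decreases $\mathcal Q$.

Let $Z$ be all the other current observations. Since $\chi$ is binary, $\mathbb E[U\mid Z,\chi]=\alpha_0(Z)+\alpha_1(Z)\chi$. Given $(Z,\chi)$, the variable $Y_e$ is independent of $U$. Hence
$$\mathcal Q(Z,Y_e)-\mathcal Q(Z)=\mathbb E\big[\alpha_1^2\operatorname{Var}(\mathbb E[\chi\mid Z,Y_e]\mid Z)\big],$$
$$\mathcal Q(Z,\tilde Y_e)-\mathcal Q(Z)=\eta\,\mathbb E\big[\alpha_1^2\operatorname{Var}(\chi\mid Z)\big].$$
Both $\chi$ and $Y_e$ are binary, so the ratio of the two conditional variances, when defined, is their squared conditional correlation. This equals
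$$\frac{\operatorname{Var}(\mathbb E[Y_e\mid\chi]\mid Z)}{\operatorname{Var}(Y_e\mid Z)}\le\frac{p^2a^2}{p(1-a)(1-p(1+a))}\le\eta .$$

After all replacements, suppose that the open cluster of $x$ misses $S\cup\{y\}$. Flipping the signs on this cluster preserves the observations and negates $U$, so the conditional mean of $U$ is zero. In every other case its square is at most $1$. ∎

**The construction.** We build two regular graphs of the same degree, each a chain of $k$ levels. Their edge densities differ only within the last level, through a sign $\theta$. Regularity carries the effect of this sign along the whole chain and changes $N$. The information about $\theta$ in the sample, however, decays geometrically in $k$.

Put $\beta_0=s/(4+4s)$, and let $k$ be the least odd integer with $k\ge3$ and $n\beta_0^k\le1$. Then $k\le3+\log n/\log(4+4/s)$. The assumptions on $n$ and $s$ give
$$k\le2\log n\qquad\text{and}\qquad k\le\frac{C\log n}{\log(2+1/s)}.\tag{3}$$
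Choose rational numbers $a$ and $p$ with
$$\frac1{8\sqrt{1+s}}\le a\le\frac1{4\sqrt{1+s}},\qquad0.9s\le\frac{2np}k\le s .$$
Then $a\le1/4$ and $p\le s(\log n)/n\le1/3$.

There are $2k$ types $(j,\sigma)$, with level $j\in[k]$ and spin $\sigma=\pm1$. For $\theta\in\{-1,0,1\}$, define
$$P^\theta_{(j,\sigma),(j',\sigma')}=\begin{cases}p(1+a\sigma\sigma')&|j-j'|=1,\\ p\big(1-a(\sigma+\sigma')/4\big)&j=j'=1,\\ p(1+\theta a\sigma\sigma')&j=j'=k,\\ 0&\text{otherwise.}\end{cases}$$

Let $(e_1,e_2,\dots)=(1,1,-1,-1,1,1,\dots)$, so that $e_{j-1}+e_{j+1}=0$. Since $k$ is odd, we also have $e_{k-1}+e_k=0$ and $\sum_{j\le k}e_j=1$. For $\theta=\pm1$, set
$$\delta=\frac{\theta a}{32-\theta a},\qquad u=\frac{1+\delta}4,\qquad u_j=u\,e_j\theta^j,\qquad\mu^\theta_{j,\sigma}=1+\delta e_j+u_j\sigma .$$
Then $|\delta|\le1/127$, every $\mu^\theta_{j,\sigma}$ lies in $[0.7,1.3]$, and $2\delta=\theta au/4$.

**Regularity.** We check that every coordinate of $P^\theta\mu^\theta$ equals $4p$. For $1<j<k$, the coordinate $(j,\sigma)$ is
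$$2p\big[2+\delta(e_{j-1}+e_{j+1})+a\sigma(u_{j-1}+u_{j+1})\big]=4p .$$
For $j=k$, we have $u_{k-1}+\theta u_k=u(e_{k-1}+e_k)=0$, so the coordinate is
$$2p\big[2+\delta(e_{k-1}+e_k)+a\sigma(u_{k-1}+\theta u_k)\big]=4p .$$
For $j=1$, we have $u_1=\theta u$ and $u_2=u$, so the coordinate is
$$2p\Big[(1+\delta)\Big(1-\frac{a\sigma}4\Big)-\frac{\theta au}4\Big]+2p\big[1+\delta+a\sigma u\big]=4p .$$

Apply Lemma 1 to $(P^\theta,\mu^\theta)$ for $\theta=\pm1$, with $\omega$ uniform, $r=100n^2$, and common values of $Q$ and $\Lambda$. The two graphs are regular of the same degree $d=4p(1-1/r)\Lambda$. They have $N_\theta=2\Lambda(k+\delta)$ vertices, and
$$N_\theta\,\nu(v)=\frac{k+\delta}{k\,\mu^\theta_{j,\sigma}}\in[\tfrac12,2],\qquad\frac{nd}{N_\theta}=\Big(1-\frac1r\Big)\frac{2np}{k+\delta}\in[\tfrac s2,2s].$$
Both pairs therefore belong to $\mathcal G(n,s)$. The two values of $\delta$ differ by at least $a/16$, so
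$$\frac{N_{+}-N_{-}}{N_{+}+N_{-}}\ge\frac a{48k}.\tag{4}$$
The same inequality holds for the edge counts.

**Indistinguishability.** For $\theta\in\{-1,0,1\}$, draw $n$ independent uniform types, and then conditionally independent edges with probabilities $P^\theta$. Let $\mathbb P_\theta$ be the joint law of all levels, the spins in level $1$, and all adjacencies. The law $\mathbb P_0$ serves only as a reference.

First reveal everything except the adjacencies within level $k$. This part has the same law for all three values of $\theta$. Then reveal the adjacencies $A_{xy}$ within level $k$ one at a time.

Under $\mathbb P_0$, each is Bernoulli$(p)$ given the past. Under $\mathbb P_\theta$ with $\theta=\pm1$, it is Bernoulli with mean $p(1+\theta a\xi_{xy})$, where $\xi_{xy}=\mathbb E_\theta[\sigma_x\sigma_y\mid\text{past}]$. We have $\mathrm{KL}(\mathrm{Ber}(p')\|\mathrm{Ber}(p))\le(p'-p)^2/(p(1-p))$, so the chain rule gives
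$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0)\le\frac32\,pa^2\sum_{x<y}\frac1{k^2}\,\mathbb E_\theta\big[\xi_{xy}^2\mid x,y\text{ in level }k\big].\tag{5}$$

Conditioning on all the observations, in place of the past, can only increase the second moment of $\xi_{xy}$. Given the levels, apply Lemma 2 with $S$ the set of indices in level $1$, and with $\mathcal F$ the pairs lying in adjacent levels or within level $k$. Edges within level $1$ add no information once $\sigma_S$ is known.

Now average over the levels of the indices other than $x$ and $y$. A path can be extended to a new index only if that index lies in one of at most two levels. Each extension thus multiplies the expected number of open paths by at most
$$\beta:=\frac{2n\eta}k=4a^2\cdot\frac{2np}k\le\beta_0\le\frac14 .$$
The probability of an open path from $x$ to $y$ is at most $\sum_{\ell\ge1}\beta^{\ell-1}\eta\le2\eta$. An open path from $x$ to level $1$ that avoids $y$ has at least $k-1$ edges, so such a path exists with probability at most $\beta^{k-1}$. Substituting into (5),
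$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0)\le\frac{3n^2\eta}{16k^2}\big(2\eta+\beta^{k-1}\big)=\frac{3\beta^2}{32}+\frac{3n\beta^k}{32k}\le\frac{19}{512}.$$
By Pinsker's inequality, $\mathrm{TV}(\mathbb P_{\pm1},\mathbb P_0)<0.14$. The observed degrees equal the same constant in both graphs. By Lemma 1, the two laws of $\mathbf D$ are therefore within
$$0.28+2n^2/r=0.3<1/3$$
in total variation.

**Conclusion of the proof.** Suppose that an estimator of $N$ or of $m$ has relative error at most $\varepsilon<a/(48k)$, with probability at least $2/3$, for both pairs. By (4), its two success intervals are disjoint. The laws of $\mathbf D$ would then be at distance at least $1/3$, a contradiction.

The minimax error on regular graphs is thus at least $a/(48k)$. By (3) and the choice of $a$, this is at least
$$c\,\frac{\log(2+1/s)}{\sqrt{1+s}\,\log n}.\qquad∎$$
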